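\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Continuous Dueling Bandit with Many Users:\\ The Complexity of the Minimum Win Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum win probability of an action is its chance of beating its strongest challenger. It can be maximized with $\tilde O(\sqrt T)$ regret when all comparisons come from one smooth and strongly convex cost. We ask what happens when they come from a population of users, each with such a cost. A theorem of Greenberg guarantees an action with minimum win probability $\Omega(1/d)$ in dimension $d$. We prove that no efficient algorithm comes close to this guarantee. Even if some action attains $1/2-o(1)$, and even if the learner observes the values and derivatives of every user's cost, reaching $\exp(-cd^{1/3})$ takes a number of rounds that is superpolynomial in the dimension and in all regularity constants. For costs given by programs, exceeding $(2/3)^{d/4}$ is PPAD-hard. Linear costs behave differently. For them, two comparisons per user give the optimal worst-case order $1/d$ with polynomially many users, whereas one comparison per user requires $e^{\Omega(d)}$ users.
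\end{abstract}

\section{Introduction}

A ranking function or a recommender is tuned once and then serves many people. These people can say which of two settings they prefer, but they do not agree with each other. The continuous dueling bandit \citep{YJ} models tuning from such comparisons. Kumagai \citep{Kumagai} obtained $O(\sqrt{T\log T})$ regret in this model when every comparison is generated by one smooth and strongly convex cost, that is, when there is in effect a single user.

The regret in \citep{Kumagai} is defined through the \emph{minimum win probability}, which remains meaningful without a common cost. For a population it is the share of the vote that an action keeps against its strongest challenger, known in social choice as the Simpson--Kramer score \citep{Simpson,Kramer}. If it is close to zero, then almost all users would vote for one and the same replacement. Convexity ensures that this can be avoided. Greenberg \citep{Greenberg} proved that, for voters with convex preferences on a convex body in $\R^d$, some action is weakly preferred to each challenger by at least a $1/(d+1)$ fraction of the voters.

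One may hope that convexity also makes such an action easy to find, as it does for a single user. Our main result is that it does not, even when an exponentially weaker guarantee is accepted. We then show that the order $1/d$ can be recovered for linear costs, and we determine how many comparisons each user must answer for this.

\subsection{Problem Setup}

Let $\A\subset\R^d$ be a convex body. A \emph{population} is a probability distribution over users $u$, each with a cost $f_u:\A\to\R$ and a link $\sigma_u:\R\to[0,1]$. When shown $(a,a')$, user $u$ declares $a$ the winner with probability $\sigma_u(f_u(a')-f_u(a))$. We put
\[
P(a\succ a')=\E_u\big[\sigma_u(f_u(a')-f_u(a))\big],\qquad P^*(a)=\inf_{a'\in\A}P(a\succ a').
\]
In round $t$ the learner plays a pair $(a_t,a_t')$, and at the end it may output an action. Following \citep{Kumagai}, its regret is
\[
Reg_T=\sup_{a\in\A}\E\Big[\sum_{t=1}^T\big(2P^*(a)-P^*(a_t)-P^*(a_t')\big)\Big].
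\]

Under \emph{$m$-comparison feedback}, users are drawn independently and each stays for $m$ rounds. Given the user and the pairs, the answers are independent. The case $m=1$ is the usual dueling bandit protocol. Under \emph{full feedback}, the learner knows the links and the distribution of $u$, and playing $a$ reveals $f_u(a)$, $\nabla f_u(a)$ and $\nabla^2f_u(a)$ for every $u$. Full feedback can simulate $m$-comparison feedback for every $m$.

\subsection{Modeling Assumption}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\B$ for the unit ball. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{ass}\label{ass:link}
Each link is non-decreasing, $1$-Lipschitz and concave on $[0,\infty)$, and satisfies $\sigma_u(-x)=1-\sigma_u(x)$.
\end{ass}

This is assumed throughout. It implies $P^*\le1/2$, and an action with $P^*=1/2$ is called a Condorcet winner. We study two classes of costs.

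\begin{ass}[Convex users]\label{ass:convex}
Each $f_u$ is infinitely differentiable, $(2/d)$-strongly convex, $\Lambda$-Lipschitz and $\Lambda$-smooth on $\A$.
\end{ass}

\begin{ass}[Linear users]\label{ass:linear}
The costs are $f_u(a)=\ip{\theta_u}{a}$ with $\E\|\theta_u\|\le\Lambda$, where $\Lambda\ge2$. The coordinates are such that $\B\subset\A-\A\subset\sqrt d\,\B$.
\end{ass}

By John's theorem, such coordinates exist for every convex body.

\subsection{Related Work and Our Contributions}

{\bf Dueling bandit problem:}
The guarantees of \citep{YJ,Kumagai,SKM} concern a single cost or utility. Lu et al.\ \citep{Lu} allow the cost to change and measure regret in cost values. When no Condorcet winner exists, one can also seek a lottery over actions, the von Neumann winner \citep{Dudik}. We keep the criterion of \citep{Kumagai}, which evaluates the action actually deployed.

{\bf Supermajority voting and centerpoints:}
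Greenberg's theorem \citep{Greenberg} is an existence result. For noiseless users who minimize the Euclidean distance to an ideal point, it is the centerpoint theorem, and efficient approximations are known. Clarkson et al.\ \citep{CEMST} reach depth $\Omega(1/d^2)$. Cherapanamjeri \citep{Cher} reaches an approximate form of depth $\Omega(1/d)$ using the Forster transform \citep{Forster}; see also \citep{DP,ForsterDecomp}. These algorithms read the ideal points. We are not aware of an earlier efficient algorithm, or a hardness result below Greenberg's threshold, for general convex preferences.

{\bf Learning from heterogeneous users:}
The works \citep{Aouad,Aiyer} aim at the average utility. Ge et al.\ \citep{Ge} show, for linear users, that a second comparison per user identifies second moments which a single comparison does not. Our algorithm uses the second comparison for the same purpose. Our separation, however, is not about identifiability, since $P^*$ is determined by single comparisons.

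{\bf Complexity of fixed points:}
Finding an approximate Brouwer fixed point takes exponentially many queries \citep{HPV,Bab} and is PPAD-complete \citep{Pap,DGP}. Gao et al.\ \citep{Gao} apply a hard Sperner instance recursively to show that a much weakened Sperner problem stays hard. Our nested construction is in the same spirit. The additional difficulty is that every user's cost must be convex.

{\bf Our contributions:}
\begin{itemize}
\item For convex users, we show that even an exponentially small minimum win probability is hard to reach, although $1/2-o(1)$ is attainable. This holds for queries (Theorem~\ref{thm:main}) and for computation (Theorem~\ref{thm:ppad}).
\item As a special case, the regret is linear for $2^{\Omega(d)}$ rounds when all regularity constants are polynomial in $d$.
\item For linear users with unknown individual links, we reach $P^*=\Omega(1/d)$ from two comparisons per user (Theorem~\ref{thm:two}).
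\item We show that one comparison per user does not suffice for this with fewer than $e^{\Omega(d)}$ users (Theorem~\ref{thm:one}).
\end{itemize}

\section{Construction and Main Result}\label{sec:main}

In Sections~\ref{sec:main} and \ref{sec:analysis}, all users share a link $\sigma$ with $\sigma(-x)\le1/x$ for $x>0$. The standard logistic, Gaussian and Cauchy distribution functions are examples.

\subsection{A Nested Population}

Fix integers $k,L\ge1$ and $N\ge\max\{k,2\}$. Let $G:[0,1]^k\to[0,1]^k$ be $N$-Lipschitz in $\|\cdot\|_\infty$. A \emph{solution} of $G$ is a point $y$ with $\|G(y)-y\|_\infty\le1/N$. Put
\[
Q=[-k^{-1/2},k^{-1/2}]^k,\qquad r=\frac1{18kN},\qquad \rho=\frac r{2N\sqrt k},
\]
and let $\Pi$ be the coordinatewise projection onto $[0,1]^k$. We first replace $G$ by a small smooth copy.

\begin{lem}\label{lem:smooth}
There is an infinitely differentiable map $p:\R^k\to Q$ with the following properties.
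\begin{enumerate}
\item[(i)] We have $\|p\|\le r$, and the first two derivatives of $p$ are bounded by $N^{O(1)}$.
\item[(ii)] For each $x$, at most $k+1$ evaluations of $G$ determine $p$ in a neighborhood of $x$.
\item[(iii)] If $\|x-p(x)\|<\rho$, then $\Pi(\sqrt k\,x/r)$ is a solution of $G$.
\end{enumerate}
\end{lem}

We call $x$ \emph{regular} if $\|x-p(x)\|\ge\rho$. For $x\ne p(x)$ let $v(x)=(x-p(x))/\|x-p(x)\|$. Then
\begin{equation}\label{eq:outward}
\ip{x}{v(x)}\ge\ip{p(x)}{v(x)}\ge-r .
\end{equation}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $g\in Q$ define the \emph{gate}
\[
\phi_g(x)=\chi\Big(\frac{2\|x-p(x)\|}{\rho}-1\Big)\,\chi\Big(3+\frac{\ip{g}{v(x)}}{r}\Big),
\]
with $\phi_g(x)=0$ if $x=p(x)$. At a regular point,
\begin{equation}\label{eq:gate}
\phi_g(x)=0\ \text{ if }\ip g{v(x)}\le-3r,\qquad \phi_g(x)=1\ \text{ if }\ip g{v(x)}\ge-2r .
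\end{equation}
The gate vanishes where $\|x-p(x)\|\le\rho/2$, so it is smooth. By Lemma~\ref{lem:smooth}(i) and the chain rule, there is a number $1\le B\le N^{O(1)}$, independent of $G$ and $g$, such that $\|\nabla\phi_g\|\le B$ and $\|\nabla^2\phi_g\|\le B^2$. Set
\[
\eta=\frac r{500B^2},\qquad \gamma=r\Big(\frac{\eta r}6\Big)^{L-1},\qquad M=\frac{6(12^L+1)}{\rho\gamma^2}=N^{O(L)} .
\]

The action space is the cube $\A=Q^L$, of dimension $d=kL$. An action $a=(x_1,\dots,x_L)$ consists of $L$ blocks. A user $u=(g_1,\dots,g_L)$ is drawn uniformly from $Q^L$. Her cost is defined by $F_{L+1}=0$ and
\begin{equation}\label{eq:cost}
F_\ell(a)=\|x_\ell-g_\ell\|^2+\eta\,\phi_{g_\ell}(x_\ell)^2F_{\ell+1}(a),\qquad
f_u(a)=MF_1(a)+\frac{\|a\|^2}{LN}.
\end{equation}

The idea is as follows. At a regular block, the gate closes for about half of the users, and for them the later blocks drop out of $F_1$. A challenger wins these users by moving $x_\ell$ slightly towards $p(x_\ell)$. It compensates the others with larger moves in later blocks. Only the users whose $L$ gates are all open are left out. This can fail only at an irregular block, and such a block reveals a solution of $G$.

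\subsection{Main Result: Hardness for Convex Users}

\begin{thm}\label{thm:main}
There are absolute constants $c,C,k_0>0$ such that the following holds. Let $k\ge k_0$, $1\le L\le k$, $d=kL$ and $\A=Q^L$. For every randomized learner with full feedback and $T\le2^{ck}$ rounds, there is a population satisfying Assumption~\ref{ass:convex} with $\Lambda=k^{CL}$ such that
\[
\sup_{a\in\A}P^*(a)\ge\frac12-\frac2k ,
\]
while, with probability at least $1-2^{-ck}$, every action $a$ that the learner plays or outputs has
\[
P^*(a)\le(2/3)^L .
\]
\end{thm}

Taking $L=4$ gives $\Lambda=d^{O(1)}$ and, for large $d$, $Reg_T\ge T/2$ whenever $T\le2^{cd/4}$. With the Cauchy link, each single member of this population satisfies the assumptions of \citep{Kumagai} with constants polynomial in $d$. The difficulty therefore comes entirely from disagreement between users.

Taking $L=\lceil\sqrt k\rceil$ gives $\Lambda=\exp(O(d^{1/3}\log d))$, and the learner stays at $P^*\le\exp(-\Omega(d^{1/3}))$ for $\exp(\Omega(d^{2/3}))$ rounds. Hence \emph{no learner with $\mathrm{poly}(d,\Lambda)$ rounds can guarantee $P^*\ge1/\mathrm{poly}(d)$.}

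The obstruction remains when the costs are given explicitly.

\begin{thm}\label{thm:ppad}
Let $\A=[-\frac12,\frac12]^d$ and let $u$ be uniform on $\A$. Suppose that smooth, strongly convex costs $f_u(a)$ are given by a program that evaluates them to any required number of bits in polynomial time. Finding an action with $P^*>(2/3)^{d/4}$ is PPAD-hard, even under the promise that some action has $P^*\ge0.49$.
\end{thm}

We make two remarks on the sharpness of Theorem~\ref{thm:main}, say for the logistic link. Both concern the minimizer $\bar a$ of the mean cost $\E f_u$. Under full feedback it can be approximated efficiently by convex optimization, and $P^*$ is $\Lambda$-Lipschitz.

First, $1/2-2/k$ cannot be replaced by $1/2$. If $a$ is a Condorcet winner, then differentiating $P(a\succ a+t(b-a))\ge1/2$ at $t=0$ gives $\ip{\E\nabla f_u(a)}{b-a}\ge0$ for all $b$. Thus $a=\bar a$.

Second, $\Lambda$ must be exponential in $L$. For any $b$, the difference $f_u(b)-f_u(\bar a)$ has non-negative mean and is at most $H=\Lambda\operatorname{diam}\A$. It is therefore at least $-1$ with probability at least $1/(H+1)$, which gives $P^*(\bar a)\ge\sigma(-1)/(H+1)$.

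\section{Regret Analysis}\label{sec:analysis}

This section derives Theorems~\ref{thm:main} and \ref{thm:ppad} from three properties of the population (\ref{eq:cost}). All lemmas are proved in the appendix.

\subsection{Convexity of the Costs}

The gates are not convex. Because they enter (\ref{eq:cost}) as squares, the costs are nevertheless convex, with a value of $\eta$ that does not depend on $L$.

\begin{lem}\label{lem:convex}
Let $h=(h_1,\dots,h_L)$ with $\max_\ell\|h_\ell\|\le1$, and let primes denote derivatives in the direction $h$. For every user, $|F_1'|\le6$ and $0\le F_1''\le3$ on $\A$.
\end{lem}

Consequently $f_u$ is $2/(LN)$-strongly convex, $N^{O(L)}$-Lipschitz and $N^{O(L)}$-smooth.

\subsection{Bounds on the Minimum Win Probability}

\begin{lem}\label{lem:bad}
If all blocks of $a\in\A$ are regular, then $P^*(a)\le(2/3)^L$.
\end{lem}

By Brouwer's theorem, $p$ has a fixed point $x^\circ\in Q$. Every gate is closed there.

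\begin{lem}\label{lem:good}
If the first block of $a^\circ\in\A$ is $x^\circ$, then $P^*(a^\circ)\ge1/2-2/N$.
\end{lem}

\subsection{Reduction from Fixed-Point Search}

We use Babichenko's extension to randomized algorithms of the lower bound of Hirsch, Papadimitriou and Vavasis \citep{HPV}.

\begin{thm}[\citep{Bab}]\label{thm:bab}
There are constants $c_0,\varepsilon_0,\lambda_0>0$ such that the following holds for all large $k$. For every randomized algorithm that makes at most $2^{c_0k}$ evaluations, there is a map $G:[0,1]^k\to[0,1]^k$, $\lambda_0$-Lipschitz in $\|\cdot\|_\infty$, for which the algorithm finds a point $y$ with $\|G(y)-y\|_\infty\le\varepsilon_0$ with probability at most $2^{-c_0k}$.
\end{thm}

\noindent{\bf [Proof of Theorem~\ref{thm:main}]}
Take $N=k\ge\max\{\lambda_0,1/\varepsilon_0\}$ and $c=c_0/2$. Given access to $G$, run the learner on the population (\ref{eq:cost}). By Lemma~\ref{lem:smooth}(ii), $L(k+1)$ evaluations of $G$ determine all costs in a neighborhood of an action. They therefore supply the full feedback, and they show which blocks are regular. If the learner plays or outputs an action with an irregular block, return the solution given by Lemma~\ref{lem:smooth}(iii).

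This procedure makes at most $(2T+1)L(k+1)\le2^{c_0k}$ evaluations when $k$ is large. By Theorem~\ref{thm:bab}, there is a map $G$ for which an irregular block appears with probability at most $2^{-c_0k}$. For this $G$, Lemma~\ref{lem:bad} bounds the learner's actions, Lemma~\ref{lem:good} bounds $\sup P^*$, and Lemma~\ref{lem:convex} gives Assumption~\ref{ass:convex}. \qed

\medskip
\noindent{\bf [Proof of Theorem~\ref{thm:ppad}]}
Consider finding an approximate fixed point of an efficiently computable Lipschitz map of $[0,1]^3$ to itself, with the Lipschitz constant and the accuracy written in binary. This problem is PPAD-complete \citep{Pap,DGP}. Add a fourth coordinate, mapped to $0$, so that $k=4$. Choose $N\ge200$ larger than the Lipschitz constant and than twice the inverse accuracy, and take any polynomially bounded $L\ge2$.

The constants in (\ref{eq:cost}) have $O(L\log N)$ bits. The cutoff functions can be built from $e^{-1/t}$, and $p$ is given by the explicit formula in the proof of Lemma~\ref{lem:smooth}. Hence the costs can be evaluated in polynomial time. Lemma~\ref{lem:convex} gives their convexity and Lemma~\ref{lem:good} gives the promise. By Lemma~\ref{lem:bad}, an action with $P^*>(2/3)^L$ has an irregular block. One of the $L$ points $\Pi(2x_\ell/r)$ is then a solution, and testing all of them yields a point of the required accuracy. \qed

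\section{Algorithm for Linear Users}\label{sec:linear}

In the hard population, the users who care about one block depend on the position of the earlier blocks. Linear costs exclude this, and for them the order in Greenberg's theorem can be learned.

Algorithm~\ref{alg} draws the difference of the two actions from an ellipsoid and uses the spherical estimator of \citep{FKM}, as does the algorithm of \citep{Kumagai}. Here the ellipsoid is learned from the answers, by a damped and regularized form of Tyler's iteration \citep{Tyler}. It shrinks in the directions in which the users' answers are most decisive. The use of isotropy to control depth comes from the work on centerpoints \citep{Cher,ForsterDecomp}. Our task is to obtain it from two noisy bits per user, without knowing the links.

\begin{algorithm}[t]
\caption{Two-Comparison Rescaling}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} confidence parameter $\delta\in(0,1)$. Below, $C_1$ is a large absolute constant.
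\STATE {\bf Initialize:} $\Sigma=I$.
\FOR{$i=1,2,\dots$}
\STATE Draw $n_i=\lceil C_1d^5\log(2i/\delta)\rceil$ new users.
\STATE For each user, do the following twice, independently. Pick a uniform unit vector $\xi$, play a pair with $a'-a=\Sigma^{1/2}\xi$, and record $\sqrt d\,\xi$ if $a$ wins and $-\sqrt d\,\xi$ otherwise. Call the records $Z,Z'$.
\STATE Let $\hat\mu$ be the average of $Z$.
\STATE Let $\hat V$ be the positive semidefinite part of the average of $(ZZ'^\top+Z'Z^\top)/2$.
\STATE Set $\hat\Gamma=96d\hat V+\Sigma-I$.
\STATE If $\|\hat\Gamma\|\le1/4$, {\bf output} a minimizer $\hat a$ of $\ip{\Sigma^{-1/2}\hat\mu}{a}$ over $\A$ and stop.
\STATE Replace $\Sigma$ by $\Sigma^{1/2}(I+\hat\Gamma/2)^{-1}\Sigma^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:two}
Under Assumption~\ref{ass:linear} and $2$-comparison feedback, with probability at least $1-\delta$, Algorithm~\ref{alg} stops after $O\big(d^6\log\Lambda\cdot\log(4d\log\Lambda/\delta)\big)$ users and outputs an action with
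\[
P^*(\hat a)\ge\frac1{3072\,d}.
\]
\end{thm}

The running time is polynomial, provided that one can minimize a linear function over $\A$ and write a vector of $\B$ as a difference of two actions.

The order $1/d$ is optimal in the worst case. Let $\A$ be the probability simplex with $d+1$ vertices, and take $d+1$ equally likely users with costs $-\lambda a_j$ and the logistic link. A challenger can divide the largest coordinate among the others, so every action has $P^*\le1/(d+1)+e^{-\lambda/(d(d+1))}$.

For the analysis, let $\tau_u=2\sigma_u-1$, let $W=\sqrt d\,|\xi_1|$, and define
\[
\alpha_u(s)=\E\big[W\tau_u(sW/\sqrt d)\big]\in[0,1].
\]
Write $\Sigma^{1/2}\theta_u=s_uq_u$ with $s_u\ge0$ and $\|q_u\|=1$, and abbreviate $\alpha_u=\alpha_u(s_u)$. By rotational symmetry, $\E[Z\mid u]=\alpha_uq_u$. Since $Z$ and $Z'$ are independent given $u$, the algorithm estimates
\[
\mu=\E[\alpha_uq_u],\qquad V=\E[\alpha_u^2q_uq_u^\top],\qquad \Gamma=96dV+\Sigma-I .
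\]

\begin{lem}\label{lem:descent}
We have $0\prec\Sigma\preceq I$ throughout, so all pairs are feasible. If $\|\hat\Gamma-\Gamma\|_F\le1/(144\sqrt d)$ in every iteration, the algorithm stops after $O(d\log\Lambda)$ iterations.
\end{lem}

\begin{lem}\label{lem:cert}
If $\|\Gamma\|\le1/2$ and $\|\hat\mu-\mu\|\le1/(768d)$, then $P^*(\hat a)\ge1/(3072d)$.
\end{lem}

\noindent{\bf [Proof of Theorem~\ref{thm:two}]}
By McDiarmid's inequality, an average of $n$ i.i.d.\ vectors of norm at most $b$ lies within $b(1+\sqrt{2\log(1/\delta')})/\sqrt n$ of its mean with probability at least $1-\delta'$. We have $\|Z\|=\sqrt d$ and $\|ZZ'^\top\|_F=d$. Taking the positive semidefinite part does not increase the Frobenius distance to $V$. Hence, for large $C_1$, the accuracy conditions on $\hat\Gamma$ and $\hat\mu$ in the two lemmas fail in iteration $i$ with conditional probability at most $\delta/(2i^2)$.

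With probability at least $1-\delta$ they never fail. Lemma~\ref{lem:descent} then bounds the number of users. In the last iteration $\|\Gamma\|\le1/4+1/144$, so Lemma~\ref{lem:cert} applies. \qed

\section{Lower Bound for One Comparison per User}

We now show that the second comparison is necessary. The proof hides a direction by matching moments, as in \citep{DKS}. Only the odd moments need to be matched, and this allows almost all users to agree about the hidden direction.

\begin{thm}\label{thm:one}
There is a constant $c>0$ such that the following holds for all large even $d$ and all $\delta\in(0,1/2)$. Let $\A=\B$ and let the link be logistic. For every learner with $1$-comparison feedback and $T\le e^{cd}$ rounds, there is a population satisfying Assumption~\ref{ass:linear} with $\Lambda=(d/\delta)^{O(1)}$ and $\sup_aP^*(a)\ge1/2-\delta$ such that, with probability at least $1-e^{-cd}$, every action played or output has $P^*\le\delta$.
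\end{thm}

\begin{proof}
Let $R=2d^2/\delta$. By Markov's inequality for polynomials, every odd polynomial $q$ of degree at most $d$ satisfies $|q(1)|\le(\delta/2)\max_{[-R,R]}|q|$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$ on $[-R,R]$, of total variation at most $\delta/2$, with $\int q\,d\nu=-q(1)$ for all such $q$. Since $q$ is odd, we may reflect the negative part of $\nu$ and change its sign, so we can assume $\nu\ge0$. Add a unit mass at $1$ and normalize. The result is the law of a variable $X$ with
\[
|X|\le R,\qquad \Pr(X=1)\ge1-\delta/2,\qquad \E X^j=0\ \text{ for all odd }j\le d .
\]

Choose uniformly a subspace $U$ of dimension $d/2$ and a unit vector $e\perp U$. We write $w_U$ for the projection of $w$ onto $U$. The population is
\[
\theta=K(4R\,g+Xe),\qquad K=4\log(2/\delta),
\]
where $g$ is a standard Gaussian vector in $U$, independent of $X$. Clearly $\E\|\theta\|\le(d/\delta)^{O(1)}$. Given $X=1$ and $b\in\B$, the variable $\ip\theta{b+e}$ is a symmetric variable plus a non-negative constant. Hence $P^*(-e)\ge\frac12\Pr(X=1)\ge\frac12-\delta$.

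Consider a pair whose difference $w=a'-a\neq0$ satisfies $\|w_U\|\ge\|w\|/2$. Let $\Phi$ be the standard normal distribution function and $\zeta$ a logistic variable. Then $P(a\succ a')=\E\,\Xi(X)$, where
\[
\Xi(x)=\E_\zeta\,\Phi\Big(\frac{Kx\ip ew-\zeta}{4KR\|w_U\|}\Big).
\]
The function $\Xi-1/2$ is odd. Fourier inversion gives $|\Phi^{(d)}|\le\frac1{2\pi}\int|t|^{d-1}e^{-t^2/2}dt\le d!$, and so $|\Xi^{(d)}|\le d!\,(2R)^{-d}$. Taylor's theorem at $0$ and the moment conditions yield
\begin{equation}\label{eq:coin}
|P(a\succ a')-1/2|\le2^{-d}.
\end{equation}
This also holds for $w=0$.

Now run the learner with fair coins in place of the answers. This run is independent of $(U,e)$. By concentration on the sphere, for some absolute $c'>0$ and with probability at least $1-O(T)e^{-c'd}$, all its differences $w$ and all its actions $a$ satisfy
\[
\|w_U\|\ge\|w\|/2,\qquad \|a_U\|^2\le3/4,\qquad |\ip ae|\le1/4 .
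\]
By (\ref{eq:coin}), the true run can be coupled to coincide with this run at an additional failure probability of $T2^{-d}$. For an action $a$ as above, the challenger $b=a_U-e/2$ lies in $\B$, and $\ip\theta{b-a}\le-K/4$ whenever $X=1$. Thus $P^*(a)\le\delta/2+e^{-K/4}=\delta$.

For small $c$, the total failure probability is at most $e^{-cd}$ on average over $(U,e)$, and hence for some fixed $(U,e)$.
\end{proof}

The bound in Theorem~\ref{thm:two} depends on $\Lambda$ only through $\log\Lambda$, so we may take $\delta=e^{-d}$ in Theorem~\ref{thm:one}. On these populations, polynomially many users give $P^*=\Omega(1/d)$ if each answers twice, and only $P^*\le e^{-d}$ if each answers once.

\section{Conclusion}

We studied the minimum win probability for a population of users. For convex costs, a good action always exists, but finding even an exponentially worse one is as hard as finding a Brouwer fixed point. For linear costs, the optimal worst-case order $1/d$ can be learned with polynomially many users exactly when each user answers at least two comparisons.

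Two questions remain open. Theorem~\ref{thm:main} needs $\Lambda=\delta^{-O(\log d)}$ to force $P^*\le\delta$, while the minimizer of the mean cost shows only that $\Lambda$ must be roughly $1/\delta$ or larger. We do not know whether the logarithm can be removed. Also, Theorem~\ref{thm:two} is a worst-case guarantee and does not give sublinear regret. It would be useful to know how closely a few comparisons per user can approach $\sup_aP^*(a)$ on each linear population.

{\small
\begin{thebibliography}{99}
\bibitem{Aiyer} S.~Aiyer and H.~Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
\bibitem{Aouad} A.~Aouad, A.~El Gadarri and V.~F. Farias. The sign estimator: LLM alignment in the face of choice heterogeneity. arXiv:2510.23965, 2025.
\bibitem{Bab} Y.~Babichenko. Query complexity of approximate Nash equilibria. \emph{J. ACM}, 63(4), 2016.
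\bibitem{ForsterDecomp} Centerpoints, Tverberg partitions and colorful choices via Forster decomposition. arXiv:2612.19446, 2026.
\bibitem{Cher} Y.~Cherapanamjeri. Computing approximate centerpoints in polynomial time. \emph{FOCS}, 2024.
\bibitem{CEMST} K.~L. Clarkson, D.~Eppstein, G.~L. Miller, C.~Sturtivant and S.-H. Teng. Approximating center points with iterated Radon points. \emph{Int. J. Comput. Geom. Appl.}, 6(3), 1996.
\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 39(1), 2009.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{Dudik} M.~Dud\'ik, K.~Hofmann, R.~E. Schapire, A.~Slivkins and M.~Zoghi. Contextual dueling bandits. \emph{COLT}, 2015.
\bibitem{DP} K.~Dutta and K.~Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780, 2026.
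\bibitem{FKM} A.~Flaxman, A.~T. Kalai and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65(4), 2002.
\bibitem{Gao} R.~Gao, M.~Roghani, A.~Rubinstein and A.~Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. \emph{FOCS}, 2024.
\bibitem{Ge} L.~Ge, D.~Halpern, G.~Kehne and Y.~Vorobeychik. Linear social choice with few queries: a moment-based approach. Preprint, 2026.
\bibitem{Greenberg} J.~Greenberg. Consistent majority rules over compact sets of alternatives. \emph{Econometrica}, 47(3), 1979.
\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5(4), 1989.
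\bibitem{Kramer} G.~H. Kramer. A dynamical model of political equilibrium. \emph{J. Econ. Theory}, 16(2), 1977.
\bibitem{Kumagai} W.~Kumagai. Regret analysis for continuous dueling bandit. \emph{NIPS}, 2017. arXiv:1711.07693.
\bibitem{Lu} Y.~Lu, H.~Jadav, M.~Pedramfar, R.~Singh and V.~Aggarwal. Online convex optimization with dueling feedback. arXiv:2608.15050, 2026.
\bibitem{Pap} C.~H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. Syst. Sci.}, 48(3), 1994.
\bibitem{SKM} A.~Saha, T.~Koren and Y.~Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.
\bibitem{Simpson} P.~B. Simpson. On defining areas of voter choice. \emph{Q. J. Econ.}, 83(3), 1969.
\bibitem{Tyler} D.~E. Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.}, 15(1), 1987.
\bibitem{YJ} Y.~Yue and T.~Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. \emph{ICML}, 2009.
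\end{thebibliography}}

\appendix
\section{Appendix: Technical Proofs}

\noindent{\bf [Proof of Lemma~\ref{lem:smooth}]}
We use the standard cover by $k+1$ diagonally shifted grids. Let $\beta:\R\to[0,1]$ be a smooth $1$-periodic function that vanishes within distance $1/(8(k+1))$ of the integers and equals $1$ at distance at least $1/(4(k+1))$ from them. It can be chosen with $|\beta'|=O(k)$ and $|\beta''|=O(k^2)$. For $j=0,\dots,k$ put
\[
b_j(z)=\prod_{i=1}^k\beta\Big(N^2z_i-\frac j{k+1}\Big).
\]
For each $i$, the $i$th factor differs from $1$ for at most one $j$. Hence some $b_j(z)$ equals $1$, and $\sum_jb_j\ge1$.

Let $c_j(z)$ be the center of a cell containing $z$ in the grid with vertices $N^{-2}(\mathbb Z^k+\frac j{k+1}\mathbf 1)$. Define
\[
\tilde G(z)=\frac{\sum_jb_j(z)\,G(\Pi c_j(z))}{\sum_jb_j(z)}\in[0,1]^k,\qquad
p(x)=\frac r{\sqrt k}\,\tilde G\Big(\frac{\sqrt k}{r}x\Big).
\]
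The function $b_j$ vanishes near the cell boundaries of grid $j$, and $c_j$ is constant inside each cell. So $p$ is smooth, and (ii) holds. The product and quotient rules give (i).

For (iii), let $z=\sqrt k\,x/r$, so that $\|z-\tilde G(z)\|<1/(2N)$. Since $\|c_j(z)-z\|_\infty\le1/(2N^2)$, we also have $\|\tilde G(z)-G(\Pi z)\|_\infty\le1/(2N)$. The projection $\Pi$ is non-expansive and fixes $G(\Pi z)$. Therefore
\[
\|\Pi z-G(\Pi z)\|_\infty\le\|z-G(\Pi z)\|_\infty\le1/N. \tag*{\qed}
\]

\medskip
\noindent{\bf [Proof of Lemma~\ref{lem:convex}]}
Since $\|x_\ell-g_\ell\|\le2$ and $\eta\le1/5$, backward induction gives $0\le F_\ell\le5$. We prove, again by backward induction, that
\begin{equation}\label{eq:ind}
(F_\ell')^2\le50F_\ell'',\qquad |F_\ell'|\le6,\qquad F_\ell''\le3 .
\end{equation}
The first inequality implies $F''_\ell\ge0$. All three are trivial for $\ell=L+1$.

Write $F=F_{\ell+1}$, $\phi=\phi_{g_\ell}(x_\ell)$ and $t=\|h_\ell\|\le1$. Then $|\phi'|\le Bt$ and $|\phi''|\le B^2t^2$, and
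\begin{align}
F_\ell'&=2\ip{x_\ell-g_\ell}{h_\ell}+2\eta\phi\phi'F+\eta\phi^2F',\label{eq:d1}\\
F_\ell''&=2t^2+\eta\big(2(\phi'^2+\phi\phi'')F+4\phi\phi'F'+\phi^2F''\big).\label{eq:d2}
\end{align}
The induction hypothesis controls the cross term:
\[
|4\phi\phi'F'|\le4Bt\,\phi\sqrt{50F''}\le400B^2t^2+\tfrac12\phi^2F''.
\]
Also $2(\phi'^2+\phi\phi'')F\ge-10B^2t^2$. Since $410\eta B^2\le1$, we obtain
\[
F_\ell''\ge t^2+\tfrac12\eta\phi^2F''.
\]
By (\ref{eq:d1}), $|F_\ell'|\le(4+10\eta B)t+\eta\phi^2|F'|\le5t+\eta\phi^2|F'|\le6$. Squaring the middle bound gives
\[
(F_\ell')^2\le50t^2+100\eta^2\phi^4F''\le50\big(t^2+\tfrac12\eta\phi^2F''\big)\le50F_\ell''.
\]
Finally, (\ref{eq:d2}) gives $F_\ell''\le2+\eta(20B^2+24B+3)\le3$. This proves (\ref{eq:ind}). \qed

\medskip
The next two proofs use the following fact. Let $g$ be uniform on $Q$ and let $e$ be a unit vector. Some coordinate of $e$ has absolute value at least $k^{-1/2}$. Hence the symmetric variable $\ip ge$ is the sum of a uniform variable on an interval of length at least $2/k$ and an independent variable. Its density is therefore at most $k/2$, and a shift by $r$ changes its law by at most $rk/2$ in total variation.

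\medskip
\noindent{\bf [Proof of Lemma~\ref{lem:bad}]}
Put $v_\ell=v(x_\ell)$, $t_\ell=(\eta r/6)^{L-\ell}$ and $h_\ell=-t_\ell v_\ell$. The direction $h$ does not depend on the user. Fix a user and write $\phi_\ell=\phi_{g_\ell}(x_\ell)$. From (\ref{eq:d1}), (\ref{eq:outward}) and $10\eta B\le r$, the derivatives at $a$ satisfy
\begin{equation}\label{eq:step}
F_\ell'\le t_\ell\big(2\ip{g_\ell}{v_\ell}+3r\big)+\eta\phi_\ell^2F_{\ell+1}'.
\end{equation}

We claim that \emph{if $\phi_j=0$ for some $j\in\{\ell,\dots,L\}$, then $F_\ell'\le-rt_\ell$.} We use backward induction on $\ell$, the claim being vacuous for $\ell>L$. There are two cases.
\begin{itemize}
\item Suppose $\ip{g_\ell}{v_\ell}\le-2r$. The first term of (\ref{eq:step}) is at most $-rt_\ell$. If $\phi_\ell=0$, the second term vanishes. Otherwise $j>\ell$, and the second term is non-positive by induction.
\item Suppose $\ip{g_\ell}{v_\ell}>-2r$. Then $\phi_\ell=1$ by (\ref{eq:gate}), so $j>\ell$. Using $\|g_\ell\|\le1$ and the induction hypothesis, $F_\ell'\le5t_\ell-\eta rt_{\ell+1}=-t_\ell\le-rt_\ell$.
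\end{itemize}
This proves the claim. In particular, every user with a closed gate has $F_1'\le-rt_1=-\gamma$.

Let $s=\rho\gamma/3$ and $b=a+sh$. Block $\ell$ moves a distance at most $\rho$ towards $p(x_\ell)\in Q$, which is at distance at least $\rho$. Hence $b\in\A$. For a user with a closed gate, Lemma~\ref{lem:convex} gives
\[
F_1(b)-F_1(a)\le-s\gamma+\tfrac32s^2\le-\rho\gamma^2/6 .
\]
The last term of $f_u$ in (\ref{eq:cost}) takes values in $[0,1/N]$. By the choice of $M$, it follows that $f_u(b)-f_u(a)\le-12^L$. Such a user therefore votes for $a$ with probability at most $12^{-L}$.

By (\ref{eq:gate}), a user without a closed gate has $\ip{g_\ell}{v_\ell}>-3r$ for all $\ell$. These $L$ events are independent, and each has probability at most $1/2+3rk/2\le7/12$. Thus
\[
P^*(a)\le P(a\succ b)\le(7/12)^L+(1/12)^L\le(2/3)^L. \tag*{\qed}
\]

\medskip
\noindent{\bf [Proof of Lemma~\ref{lem:good}]}
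Write the first block of a challenger $b$ as $x^\circ+te$, with $t\ge0$ and $\|e\|=1$. Since $\phi_{g_1}(x^\circ)=0$, $F_2\ge0$ and $\|x^\circ\|\le r$,
\[
F_1(b)-F_1(a^\circ)\ge\|x^\circ+te-g_1\|^2-\|x^\circ-g_1\|^2\ge2t(Y-r),\qquad Y=-\ip{g_1}e .
\]
By symmetry, $\E\,\sigma(2MtY)=1/2$. As $\sigma$ is non-decreasing and $1$-Lipschitz,
\[
P(a^\circ\succ b)\ge\E\,\sigma\big(2Mt(Y-r)\big)-\frac1N\ge\frac12-\frac{rk}2-\frac1N\ge\frac12-\frac2N. \tag*{\qed}
\]

\medskip
\noindent{\bf [Proof of Lemma~\ref{lem:descent}]}
Let $S=I+\hat\Gamma/2=(I+\Sigma+96d\hat V)/2$. If $0\prec\Sigma\preceq I$, then $S\succeq\Sigma$ and $S\succeq I/2$. So the next matrix $\Sigma_+=\Sigma^{1/2}S^{-1}\Sigma^{1/2}$ also satisfies $0\prec\Sigma_+\preceq I$. In particular $\Sigma^{1/2}\xi\in\B\subset\A-\A$ in every round.

Define the potential
\[
J(\Sigma)=96d\,\E\,\Psi_u(s_u)+\tr\Sigma-\log\det\Sigma,\qquad \Psi_u(s)=\int_0^s\frac{2\alpha_u(t)^2}t\,dt .
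\]
Since $\alpha_u(t)\le\min\{1,2t\}$, we have $0\le\Psi_u(s)\le1+2\log(1+2s)$. Hence $J\ge0$, and Jensen's inequality gives $J(I)=O(d\log\Lambda)$.

The function $\alpha_u(\cdot)$ is concave and vanishes at $0$, so $\alpha_u(s)^2/s^2$ is non-increasing. This ratio is the derivative of $\Psi_u$ with respect to $s^2$, so $\Psi_u$ is concave in $s^2$. The update multiplies $s_u^2$ by $q_u^\top S^{-1}q_u$. Bounding $\Psi_u$ by its tangent yields
\[
J(\Sigma_+)-J(\Sigma)\le\tr\big((I+\Gamma)(S^{-1}-I)\big)+\log\det S .
\]
Since $\|S^{-1}-I\|_F\le\sqrt d$, replacing $I+\Gamma$ by $I+\hat\Gamma=2S-I$ changes the right side by at most $1/144$. After this replacement, an eigenvalue $y$ of $S$ contributes
\[
(2y-1)(1/y-1)+\log y\le-(y-1)^2/y ,
\]
where we used $\log y\le y-1$. If the algorithm does not stop, some eigenvalue has $|y-1|>1/8$ and contributes at most $-1/72$. Thus $J$ decreases by at least $1/144$ in every iteration but the last. \qed

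\medskip
\noindent{\bf [Proof of Lemma~\ref{lem:cert}]}
We have $\E W^2=1$, $\E W^4\le3$, and $\min\{x^2,x\}\ge x^2-\frac4{27}x^4$ for $x\ge0$. By the concavity and monotonicity of $\tau_u$ on $[0,\infty)$,
\begin{equation}\label{eq:alpha}
\alpha_u(s)\ge\tau_u(s/\sqrt d)\,\E\min\{W^2,W\}\ge\tfrac12\tau_u(s/\sqrt d).
\end{equation}
Taking the trace in $\Gamma\preceq I/2$ gives $\E\alpha_u^2\le1/64$, and so $\E\alpha_u\le1/8$.

Fix a challenger $b$. We may assume that $P(\hat a\succ b)<1/4$, so that $w=b-\hat a\ne0$. Put
\[
D=\|\Sigma^{-1/2}w\|,\qquad e=\Sigma^{-1/2}w/D,\qquad X=\alpha_u\ip{q_u}e\in[-1,1].
\]
The cost difference is $\Delta=\ip{\theta_u}w=s_uD\ip{q_u}e$. We show that $\E|X|\ge1/(384d)$, in two cases.

If $D\ge2\sqrt d$, then $e^\top\Sigma e=\|w\|^2/D^2\le1/4$. From $e^\top\Gamma e\ge-1/2$ we get $96d\,\E X^2\ge1/4$, and $\E|X|\ge\E X^2\ge1/(384d)$.

If $D<2\sqrt d$, then concavity and (\ref{eq:alpha}) give
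\[
|\tau_u(\Delta)|\le\tau_u(s_u/\sqrt d)\big(1+\sqrt d\,D|\ip{q_u}e|\big)\le2\alpha_u+4d|X| .
\]
The assumption $P(\hat a\succ b)<1/4$ means that $\E\tau_u(\Delta)<-1/2$. Hence $1/2<1/4+4d\,\E|X|$, so $\E|X|>1/(16d)$.

The choice of $\hat a$ gives $\ip{\hat\mu}e\ge0$, and therefore $\E X=\ip\mu e\ge-1/(768d)$. It follows that
\[
\Pr(X>0)\ge\E\max\{X,0\}=\frac{\E|X|+\E X}2\ge\frac1{1536d}.
\]
A user with $X>0$ has $\Delta\ge0$ and votes for $\hat a$ with probability at least $1/2$. Thus $P(\hat a\succ b)\ge1/(3072d)$. \qed

\end{document}
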